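# WEAK WOLFE DUALITY AND CONSTANT LAGRANGE MULTIPLIERS FOR QUASIDIFFERENTIABLE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a Wolfe dual with direction-dependent multipliers can satisfy weak duality although no constant multiplier exists. The data are continuous and directionally differentiable. If the upper image is closed and no optimal value equals $-\infty$, then weak duality implies a Lagrangian saddle point at all feasible right-hand sides outside countably many DC hypersurfaces. Every DC hypersurface occurs as an exceptional set. Under the directional invexity used in the known Wolfe duality theorem, a constant multiplier exists whenever Slater's condition holds and the solution set is nonempty and bounded. The corresponding assertion for the Mond–Weir dual is true for one constraint and false for every larger number.

*Mathematics Subject Classification.* 90C46, 90C26, 49N15.

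*Key words and phrases.* Directional Kuhn–Tucker condition, Wolfe duality, Mond–Weir duality, directional invexity, star-shaped sets, DC hypersurfaces.

## 1. Introduction

For programs that are quasidifferentiable in the sense of Demyanov and Rubinov [6], one Lagrange multiplier need not serve all directions (see [4], [7], [8]). Dinh and Tuan [7] therefore let the multiplier be a function of the direction. They built Wolfe and Mond–Weir duals from such functions and proved duality theorems under directional invexity. They also gave a problem whose multiplier cannot be constant, but that problem violates the regularity assumption of their strong duality theorems.

This suggests a question. *Can the dependence on the direction be necessary in a problem for which these duals work?* We obtain three answers, for continuous and directionally differentiable data.

- Suppose that the upper image is closed and no optimal value is $-\infty$. The feasible right-hand sides at which weak Wolfe duality holds, but no Lagrangian saddle point exists, lie on countably many DC hypersurfaces. No generalized convexity or constraint qualification is needed, and the bound is sharp (Theorems 3.2 and 3.3).
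- Under the hypotheses of the Wolfe duality theorem of [7], the multiplier can be chosen constant, provided that the solution set is bounded or the upper image is closed (Corollary 4.1). This proviso cannot be omitted.
- With the same proviso, the hypotheses of the Mond–Weir duality theorem of [7] force a constant multiplier if there is one constraint, but not if there are more (Theorems 4.2 and 4.3).

For differentiable programs with a fixed right-hand side, Martin [10] characterized weak duality by a modified invexity condition. Craven [5] replaced invexity by an inequality without a kernel, and related it to the equivalence of the Wolfe and Lagrangian duals. Constant multipliers for nonsmooth problems are known when convexity is available in some form: in the directional derivatives [7], in their compositions with the kernel [1], or in the upper image [9]. We assume none of these, and under our hypotheses the upper image need not be convex (Example 4.3). To our knowledge, Theorem 3.2 is new even for smooth programs.

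Section 2 shows that the upper image is star-shaped with respect to the epigraph of the Wolfe dual value. Section 3 derives multipliers from weak duality, and Section 4 treats directionally invex problems. We first fix the notation.

Throughout, $f:\mathbb R^n\to\mathbb R$ and $g=(g_1,\dots,g_m):\mathbb R^n\to\mathbb R^m$ are continuous and have finite one-sided derivatives $f'(x,r)$, $g'(x,r)$ for all $x,r\in\mathbb R^n$. In particular, they may be any continuous functions that are quasidifferentiable everywhere. Vector inequalities and the positive part $y^+$ are taken coordinatewise. For $u\in\mathbb R^m$ consider

$$\min f(x)\quad\text{subject to}\quad g(x)\le u.\tag{P$_u$}$$

Its optimal value is $v(u)$, with $\inf\emptyset=+\infty$. We write (P) for (P$_0$) and $S$ for its feasible set, and we put $L(x,\lambda)=f(x)+\langle\lambda,g(x)\rangle$.

Following [7], a feasible point $\xi$ is a *directional Kuhn–Tucker point* of (P$_u$) if there is a function $\lambda:\mathbb R^n\to\mathbb R^m_+$ with

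$$f'(\xi,r)+\langle\lambda(r),g'(\xi,r)\rangle\ge0\quad\text{for all }r\in\mathbb R^n\tag{1.1}$$

and $\langle\lambda(r),g(\xi)-u\rangle=0$ for all $r$. If this function is constant, we call its value a *constant multiplier* at $\xi$. When $v(u)$ is finite, a *Lagrange multiplier* of (P$_u$) is a vector $\lambda\in\mathbb R^m_+$ such that

$$L(x,\lambda)-\langle\lambda,u\rangle\ge v(u)\quad\text{for all }x\in\mathbb R^n.$$

Such a vector forms a saddle point with every solution, and is a constant multiplier there.

The pair $(f,g)$ is *directionally invex at $\xi$ on $S$* if there is a map $\eta:S\to\mathbb R^n$, which may depend on $\xi$, such that

$$f(x)-f(\xi)\ge f'(\xi,\eta(x)),\qquad g(x)-g(\xi)\ge g'(\xi,\eta(x))\qquad(x\in S).$$

*Regularity* is understood as in [7, Definition 2.4]. We need only two facts about it. It holds for affine constraints with independent gradients. By [7, Lemma 3.1], it provides a direction in which all active constraints have negative derivatives, so it implies *Slater's condition*: some $x$ satisfies $g_i(x)<0$ for all $i$.

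## 2. The Wolfe dual and the upper image

**Definition 2.1.** Let $Y_1$ be the set of pairs $(\xi,\lambda)$, with $\xi\in\mathbb R^n$ and $\lambda:\mathbb R^n\to\mathbb R^m_+$, that satisfy (1.1). Let $Y_0$ consist of those pairs for which $\lambda$ is constant. With $\sup\emptyset=-\infty$, set

$$W_1(u)=\sup_{(\xi,\lambda)\in Y_1}\Big\{f(\xi)+\inf_{r}\langle\lambda(r),g(\xi)-u\rangle\Big\},\qquad W(u)=\sup_{(\xi,\lambda)\in Y_0}\big\{L(\xi,\lambda)-\langle\lambda,u\rangle\big\}.$$

Thus $W_1(u)$ is the value of the dual of (P$_u$) introduced in [7], and $W(u)$ is the value of the dual of Wolfe's original form [13]. Clearly $W\le W_1$. The function $W$ is convex and nonincreasing, being a supremum of nonincreasing affine functions. Weak duality at $u$ means $W_1(u)\le v(u)$. We shall use only its consequence $W(u)\le v(u)$.

For $U\subset\mathbb R^n$ put

$$A_U=\{(\alpha,u)\mid f(x)\le\alpha\ \text{and}\ g(x)\le u\ \text{for some }x\in U\}.$$

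The set $A=A_{\mathbb R^n}$ is the *upper image*. Our global assumption is the following.

**(C)** $A$ is closed, and $v(u)>-\infty$ for all $u\in\mathbb R^m$.

It holds, for instance, if $f$ has bounded lower level sets. Under (C), $A$ is the epigraph of $v$ and all finite optimal values are attained. We also need a local version.

**Definition 2.2.** Let $U\subset\mathbb R^n$ be open. Let $D=(-\infty,\beta)\times O$, where $O\subset\mathbb R^m$ is open and convex and $\beta\le+\infty$. The pair $(U,D)$ is a *window* if $A_U\cap D$ is closed relative to $D$ and the first coordinate is bounded below on $A_U\cap D$. Problem (P) is *closed at* a solution $x_0$ if there is a window with $x_0\in U$ and $(f(x_0),0)\in D$.

**Lemma 2.1.** (i) *Under* (C), *the pair $(\mathbb R^n,\mathbb R\times O)$ is a window for every open ball $O$.*

(ii) *Problem* (P) *is closed at a solution $x_0$ if $A$ is closed, or if $x_0$ lies in a compact, relatively open subset of the solution set.*

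The first case of (ii) includes piecewise affine data. The second includes bounded solution sets and isolated solutions.

*Proof.* (i) The function $v$ is lower semicontinuous and never $-\infty$, so it is bounded below on the closure of $O$.

(ii) Put $p=f(x_0)$. Suppose that $A$ is closed. Since $(p-1,0)\notin A$, there is a ball $O$ about $0$ such that $\{p-1\}\times O$ misses $A$. Then $\alpha>p-1$ on $A\cap(\mathbb R\times O)$, which gives a window.

In the second case, choose a bounded open $U\ni x_0$ whose boundary contains no solution. On that boundary, $\max\{f-p,g_1,\dots,g_m\}\ge\delta$ for some $\delta>0$. For $D=(-\infty,p+\delta)\times(-\delta,\delta)^m$ we have $A_U\cap D=A_{\operatorname{cl}U}\cap D$. The conclusion follows from the compactness of $\operatorname{cl}U$. □

The next theorem is our main tool. The description of star-shaped sets by tangent cones is classical (see Borwein [2]). Our proof uses the quadratic regularization of the value function [12] and the proximal stepping technique of [3]. The useful feature is that a differentiable penalty produces *constant* multipliers, however nonsmooth $f$ and $g$ are.

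**Theorem 2.1.** *Let $(U,D)$ be a window, $(\alpha_0,a)\in A_U\cap D$, $(\gamma,b)\in D$ and $T\in[0,1]$. Put $(\alpha_t,a_t)=(1-t)(\alpha_0,a)+t(\gamma,b)$. Suppose that*

$$L(\xi,\lambda)-\langle\lambda,b\rangle\le\gamma\tag{2.1}$$

*for every $(\xi,\lambda)\in Y_0$ that satisfies $\langle\lambda,g(\xi)-a_t\rangle\ge0$ for some $t\in[0,T]$. Then $(\alpha_T,a_T)\in A_U$.*

*In particular, if $\gamma\ge W(b)$, the whole segment from $(\alpha_0,a)$ to $(\gamma,b)$ lies in $A_U$.*

*Proof.* Let $-C$ be a lower bound for the first coordinate on $A_U\cap D$. Fix a real number $\beta'$ with $\max\{\alpha_0,\gamma\}<\beta'<\beta$. Fix $\rho>0$ such that the closed $\rho$-neighbourhood of $[a,b]$ lies in $O$. For $\varepsilon>0$ with $2\varepsilon(\beta'+C)<\rho^2$, define

$$\Phi(t)=\inf\Big\{\alpha+\frac{|u-a_t|^2}{2\varepsilon}\ \Big|\ (\alpha,u)\in A_U\cap D\Big\}.$$

Let $0\le t<s\le T$ and suppose that $\Phi(t)<\beta'$. Competitors with value at most $\beta'$ satisfy $-C\le\alpha\le\beta'$ and $|u-a_t|<\rho$, so they form a compact set. Hence the infimum is attained, say at $(\alpha,u)$. Choose $\xi\in U$ with $f(\xi)\le\alpha$ and $g(\xi)\le u$, and set

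$$\Pi(x)=f(x)+\frac{|(g(x)-a_t)^+|^2}{2\varepsilon},\qquad\lambda=\frac{(g(\xi)-a_t)^+}{\varepsilon}.$$

Then $\Pi(\xi)\le\Phi(t)$. For $x$ near $\xi$, the point $\big(f(x),\,a_t+(g(x)-a_t)^+\big)$ belongs to $A_U\cap D$, so $\Pi(x)\ge\Phi(t)$. Thus $\xi$ is a local minimizer of $\Pi$, and

$$\Phi(t)=f(\xi)+\frac\varepsilon2|\lambda|^2.$$

Since $y\mapsto|y^+|^2$ is continuously differentiable,

$$0\le\Pi'(\xi,r)=f'(\xi,r)+\langle\lambda,g'(\xi,r)\rangle\quad\text{for all }r.$$

Therefore $(\xi,\lambda)\in Y_0$. Also $\langle\lambda,g(\xi)-a_t\rangle=\varepsilon|\lambda|^2\ge0$, so (2.1) applies and gives

$$\gamma\ge f(\xi)+\varepsilon|\lambda|^2-\langle\lambda,b-a_t\rangle\ge\Phi(t)-(1-t)\langle\lambda,b-a\rangle.$$

Use $(f(\xi),a_t+\varepsilon\lambda)$ as a competitor for $\Phi(s)$. With $c=|b-a|^2/(2\varepsilon)$, we obtain

$$\Phi(s)\le\Phi(t)-(s-t)\langle\lambda,b-a\rangle+c(s-t)^2\le\Phi(t)+\frac{s-t}{1-t}\big(\gamma-\Phi(t)\big)+c(s-t)^2.$$

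Subtracting $\alpha_s=\alpha_t+\frac{s-t}{1-t}(\gamma-\alpha_t)$ yields

$$\Phi(s)-\alpha_s\le\frac{1-s}{1-t}\big(\Phi(t)-\alpha_t\big)+c(s-t)^2.\tag{2.2}$$

We may assume $T>0$. Take an integer $N$ with $c/N<\beta'-\max\{\alpha_0,\gamma\}$ and put $t_k=kT/N$. Since $\Phi(0)\le\alpha_0$, induction using (2.2) shows that

$$\Phi(t_k)\le\alpha_{t_k}+\frac{kc}{N^2}<\beta'\qquad(0\le k\le N).$$

Letting $N\to\infty$ gives $\Phi(T)\le\alpha_T$. A minimizer $(\alpha,u)$ for $\Phi(T)$ then satisfies $\alpha\le\alpha_T$ and $|u-a_T|^2\le2\varepsilon(\alpha_T+C)$. Hence $(\alpha_T,u)\in A_U\cap D$. Now let $\varepsilon\to0$ and use the relative closedness of this set. □

## 3. Weak duality and Lagrange multipliers

In this section no invexity is assumed. Put

$$\mathcal R=\{u\in\mathbb R^m\mid W(u)\le v(u)<+\infty\}.$$

This set contains every feasible right-hand side at which the dual of [7] satisfies weak duality.

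### 3.1. Existence of multipliers

**Theorem 3.1.** *Assume* (C). *Then $v\le W$ on $\mathbb R^m$, so $v=W$ on $\mathcal R$. Let $u\in\mathcal R$ be an interior point of $\operatorname{dom}W$, and put $\Lambda(u)=-\partial W(u)$, a nonempty compact convex subset of $\mathbb R^m_+$. Then*

$$f(x)+\max_{\lambda\in\Lambda(u)}\langle\lambda,g(x)-u\rangle\ge v(u)\quad\text{for all }x\in\mathbb R^n.\tag{3.1}$$

*Moreover, every solution of* (P$_u$) *is a directional Kuhn–Tucker point with a multiplier function taking its values in $\Lambda(u)$.*

*Proof.* By Lemma 2.1(i) and Theorem 2.1,

$$v\big((1-t)g(x)+tb\big)\le(1-t)f(x)+t\gamma\tag{3.2}$$

for all $x$ and $b$, all $t\in[0,1]$, and all real $\gamma\ge W(b)$. The case $t=1$ gives $v\le W$. In particular, $W$ is a proper convex function whenever $\mathcal R\ne\emptyset$. The stated properties of $\Lambda(u)$ follow from [11, Theorem 23.4] and the monotonicity of $W$.

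For small $s>0$, apply (3.2) with

$$b=u+s(u-g(x)),\qquad\gamma=W(b),\qquad t=\frac1{1+s}.$$

The left side is $v(u)=W(u)$. Therefore

$$f(x)\ge W(u)-\frac{W\big(u+s(u-g(x))\big)-W(u)}{s}.$$

As $s\downarrow0$, the quotient tends to $\max_{\lambda\in\Lambda(u)}\langle\lambda,g(x)-u\rangle$. This proves (3.1).

Let $\sigma$ be the support function of $\Lambda(u)$ and let $x_0$ solve (P$_u$). Since $g(x_0)\le u$, inequality (3.1) shows that $\sigma(g(x_0)-u)=0$ and that $x_0$ minimizes $f+\sigma(g(\cdot)-u)$. Differentiating in the direction $r$ gives

$$f'(x_0,r)+\max\big\{\langle\lambda,g'(x_0,r)\rangle\ \big|\ \lambda\in\Lambda(u),\ \langle\lambda,g(x_0)-u\rangle=0\big\}\ge0.$$

Take $\lambda(r)$ to be a maximizer. □

A *DC hypersurface* in $\mathbb R^m$ is a set

$$\Gamma=\{y+(c_1(y)-c_2(y))e\mid y\in e^\perp\},\tag{3.3}$$

where $e$ is a unit vector and $c_1,c_2$ are Lipschitz convex functions on $e^\perp$. For $m=1$ it is a point. We use the theorem of Zajíček [14]: *the nondifferentiability points of a finite convex function on an open convex subset of $\mathbb R^m$ can be covered by countably many DC hypersurfaces.*

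**Theorem 3.2.** *Assume* (C), *and let $\mathcal E$ be the set of $u\in\mathcal R$ for which* (P$_u$) *has no Lagrange multiplier.*

(i) *$\mathcal E$ can be covered by countably many DC hypersurfaces. In particular, its Hausdorff dimension is at most $m-1$.*

(ii) *$\mathcal E$ contains no interior point of $\mathcal R$.*

*Proof.* (i) We have $\mathcal R\subset\operatorname{dom}W$. Suppose that $u\in\mathcal R$ is interior to $\operatorname{dom}W$ and that $W$ is differentiable at $u$. Then (3.1) says that $-\nabla W(u)$ is a Lagrange multiplier.

At a non-interior point of $\operatorname{dom}W$, the finite convex function $\operatorname{dist}(\cdot,\operatorname{dom}W)$ is not differentiable. Indeed, its subdifferential contains both $0$ and a unit normal vector. It remains to apply Zajíček's theorem to this function and to $W$.

(ii) Let $u\in\operatorname{int}\mathcal R$. By (i), there are points $u_k\in\mathcal R\setminus\mathcal E$ converging to $u$. Let $\lambda_k$ be corresponding Lagrange multipliers. For every $z$,

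$$W(z)\ge v(z)\ge W(u_k)-\langle\lambda_k,z-u_k\rangle,$$

so $-\lambda_k\in\partial W(u_k)$. Since $W$ is Lipschitz near $u$, the sequence $(\lambda_k)$ is bounded and $v(u_k)=W(u_k)\to v(u)$. Any cluster point of $(\lambda_k)$ is a Lagrange multiplier of (P$_u$). □

**Remark 3.1.** Closedness of $A$ cannot be omitted. For $f(x,y)=-x^3+e^y$ and $g(x,y)=x$, the set $Y_1$ is empty, so weak duality holds everywhere. Here $v(u)=-u^3$, and no (P$_u$) has a Lagrange multiplier.

### 3.2. Sharpness

**Theorem 3.3.** *For every DC hypersurface $\Gamma\subset\mathbb R^m$ there is a program satisfying* (C), *with DC objective and $g(x)=x$, for which*

$$\{u\mid W_1(u)\le v(u)\}=\mathcal R=\mathcal E=\Gamma.$$

*For $u\in\Gamma$, the unique solution of* (P$_u$) *is a regular directional Kuhn–Tucker point that has no constant multiplier.*

*Proof.* Let $\Gamma$ be given by (3.3). Write $x=y+te$ with $y\in e^\perp$, and put

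$$\varphi_1(x)=t+c_2(y)-\kappa\sum_i x_i,\qquad\varphi_2(x)=c_1(y)-\kappa\sum_i x_i.$$

These functions are convex, are affine on lines parallel to $e$, and agree exactly on $\Gamma$. For large $\kappa$ they are strictly decreasing in each coordinate. Let $f=\min\{\varphi_1,\varphi_2\}$, a DC function. Then $u$ is the unique solution of (P$_u$), we have $v=f$, and (C) holds. We claim that

$$W=W_1=\max\{\varphi_1,\varphi_2\}.\tag{3.4}$$

Let $(\xi,\lambda)\in Y_1$ and $r=u-\xi$, and choose $j$ with $\varphi_j(\xi)=f(\xi)$. By (1.1) and convexity,

$$f(\xi)+\langle\lambda(r),\xi-u\rangle\le f(\xi)+f'(\xi,r)\le\varphi_j(\xi)+\varphi_j'(\xi,r)\le\varphi_j(u).$$

Thus $W_1\le\max\{\varphi_1,\varphi_2\}$.

Conversely, fix $j$ and $u$. The difference $\varphi_1-\varphi_2$ has slope $1$ on the line $u+\mathbb Re$. Hence this line contains a point $\xi$ near which $f=\varphi_j$. For $\lambda\in-\partial\varphi_j(\xi)$ we have $(\xi,\lambda)\in Y_0$. Since $\varphi_j$ is affine on the line,

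$$L(\xi,\lambda)-\langle\lambda,u\rangle=\varphi_j(u).$$

This proves (3.4), so weak duality holds exactly on $\Gamma$.

For $u\in\Gamma$, Theorem 3.1 shows that $u$ is a directional Kuhn–Tucker point. On the other hand, $f'(u,e)+f'(u,-e)=-1$. Since $g$ is linear, no constant $\lambda$ satisfies (1.1) for both $r=e$ and $r=-e$. □

## 4. Directionally invex problems

The duality theorems of [7] assume directional invexity on $S$ at every dual feasible point. We now determine what this assumption implies at the given right-hand side $0$. In this section $x_0$ is a solution of (P) and $p=f(x_0)$.

### 4.1. The Wolfe dual

Consider the condition

$$L(x,\lambda)\ge L(\xi,\lambda)\quad\text{for all }x\in S\text{ and }(\xi,\lambda)\in Y_0.\tag{H}$$

The invexity hypothesis of [7, Theorem 4.4] implies (H), because for $(\xi,\lambda)\in Y_0$ and $x\in S$ it gives

$$L(x,\lambda)-L(\xi,\lambda)\ge f'(\xi,\eta(x))+\langle\lambda,g'(\xi,\eta(x))\rangle\ge0.\tag{4.1}$$

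By the definition of $W$, condition (H) is equivalent to

$$W(u)\le v(u)\quad\text{for all }u\le0.\tag{4.2}$$

Put

$$J=\{i\mid g_i(x)<0\text{ for some }x\in S\},\qquad K=\{\mu\in\mathbb R^m_+\mid L(x,\mu)\ge p\text{ for all }x\in S\}.$$

The constraints outside $J$ hold as equalities throughout $S$.

**Theorem 4.1.** *Suppose that* (H) *holds and that* (P) *is closed at $x_0$.*

(i) *There is $\lambda\in\mathbb R^m_+$, with $\lambda_i=0$ for $i\notin J$ and $\langle\lambda,g(x_0)\rangle=0$, such that $x_0$ is a local minimizer of $L(\cdot,\lambda)$ subject to $g_i\le0$ for $i\notin J$. Under* (C), *$\lambda$ can be chosen so that $x_0$ is a global minimizer.*

(ii) *If $J=\{1,\dots,m\}$, then $K$ is nonempty and compact, and every coordinatewise maximal element of $K$ can serve as $\lambda$ in* (i). *In particular, it is a constant multiplier at $x_0$, and under* (C) *it is a Lagrange multiplier.*

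*Proof.* Choose a window $(U,D)$ as in Definition 2.2 and put $B=A_U\cap D$. If (C) holds, take instead $D=\mathbb R\times\mathbb R^m$ and $B=A$. In both cases $(p,0)\in B$. Theorem 2.1, together with Lemma 2.1(i) in the second case, gives the following property:

$(*)$ If $(\gamma,b)\in D$ and $\gamma\ge W(b)$, then every segment joining a point of $B$ to $(\gamma,b)$ lies in $B$.

By (4.2), $W(0)\le p$. If this inequality were strict, $(*)$ would give $(\gamma,0)\in A$ for some $\gamma<p$, which is impossible. Hence $W(0)=p$. In particular $Y_0\ne\emptyset$, so $W>-\infty$ everywhere.

(i) We may assume $J\ne\emptyset$. Put $Z=\{u\mid u_i=0\text{ for }i\notin J\}$. For each $i\in J$ choose $x^i\in S$ with $g_i(x^i)<0$. Then $g(x^i)\in Z$, and $W(g(x^i))\le f(x^i)$ by (4.2).

By convexity, $W$ is finite at the average of the vectors $g(x^i)$. All coordinates of this average with index in $J$ are negative. By monotonicity, $W$ is therefore finite on a neighbourhood of $0$ in $Z$. Choose an open cube $V$ about $0$ in $Z$ on which $W$ is Lipschitz and $(W(b),b)\in D$. By $(*)$,

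$$(W(b),b)\in B\quad\text{for all }b\in V.\tag{4.3}$$

Let $V_-=\{b\in V\mid b_i<0\text{ for }i\in J\}$. For $b\in V_-$ choose $\lambda^b\in Z$ such that $-\lambda^b$ is a subgradient of $W|_Z$ at $b$. These vectors are nonnegative and uniformly bounded.

Take $(\alpha,z)\in B$ with $z\in Z$. For $t<1$ close to $1$, the point $z_t=(1-t)z+tb$ belongs to $V_-$. By $(*)$, (4.2) and the subgradient inequality,

$$(1-t)\alpha+tW(b)\ge v(z_t)\ge W(z_t)\ge W(b)-(1-t)\langle\lambda^b,z-b\rangle.$$

Hence $\alpha\ge W(b)-\langle\lambda^b,z-b\rangle$. Every cluster point $\lambda$ of $\lambda^b$, as $b\to0$ in $V_-$, consequently satisfies

$$\alpha+\langle\lambda,z\rangle\ge p\quad\text{for all }(\alpha,z)\in B\text{ with }z\in Z.\tag{4.4}$$

We show that any nonnegative $\lambda\in Z$ satisfying (4.4) has the required properties. If $g_i(x_0)<0$, then $i\in J$ and $(p,-\tau e_i)\in B$ for small $\tau>0$, where $e_i$ is the $i$-th unit vector. Thus $\lambda_i=0$, and so $\langle\lambda,g(x_0)\rangle=0$.

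Now let $x$ be near $x_0$, with $g_i(x)\le0$ for $i\notin J$. Put $z_i=g_i(x)$ if $i\in J$ and $g_i(x_0)=0$, and put $z_i=0$ otherwise. Then $(f(x),z)\in B$, and (4.4) gives

$$L(x,\lambda)\ge p=L(x_0,\lambda).$$

Under (C) the point $x$ need not be near $x_0$: take $z_i=g_i(x)$ for all $i\in J$ and $z_i=0$ otherwise.

(ii) Now $Z=\mathbb R^m$. The set $K$ is closed and contains $0$. It is bounded because $\mu_i|g_i(x^i)|\le f(x^i)-p$ for $\mu\in K$.

Let $M$ be the closed convex set of all $\lambda\in\mathbb R^m_+$ satisfying (4.4). For $\lambda\in M$, (4.3) gives $W(b)\ge p-\langle\lambda,b\rangle$ on $V$. This inequality extends to $\mathbb R^m$, since $W$ is convex and $W(0)=p$. As $f(x)\ge W(g(x))$ on $S$, we conclude that $M\subset K$.

Let $\mu\in K$, let $w$ have positive coordinates, and put $b=-sw$ with $s>0$ small. The subgradient inequality, (4.3) and the definition of $K$ give

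$$s\langle\lambda^b,w\rangle\ge W(b)-p\ge v(b)-p\ge s\langle\mu,w\rangle.$$

Letting $s\downarrow0$, we obtain $\max_{\lambda\in M}\langle\lambda,w\rangle\ge\langle\mu,w\rangle$. By continuity this holds for all $w\ge0$. The separation theorem now gives $\mu\in M-\mathbb R^m_+$. If $\mu$ is maximal in $K$, the inclusion $M\subset K$ forces $\mu\in M$. □

**Corollary 4.1.** *Suppose that* (P) *is regular at the solution $x_0$, or merely satisfies Slater's condition. Suppose that $(f,g)$ is directionally invex at $\xi$ on $S$ for every $(\xi,\lambda)\in Y_1$. If the solution set is bounded or the upper image is closed, then there is a constant multiplier $\bar\lambda$ at $x_0$. The pair $(x_0,\bar\lambda)$ solves the Wolfe dual of* [7], *and $W_1(0)=W(0)=p$.*

*Proof.* Lemma 2.1, (4.1) and Theorem 4.1 give $\bar\lambda$. The pair $(x_0,\bar\lambda)$ belongs to $Y_0$ and has dual objective value $p$. The inequality $W_1(0)\le p$ is the weak duality theorem [7, Theorem 4.3]. □

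The first two examples below show that the assumptions are needed. The third shows that the conclusion does not come from convexity of the upper image.

**Example 4.1.** Let $f(x,y)=2x-|x|+x^2e^y$ and $g(x,y)=-x$ on $\mathbb R^2$. The solutions of (P) are the points $(0,y)$, and all of them are regular.

At a point with $x\ne0$, the derivative of $(f,g)$ is a linear map onto $\mathbb R^2$. At a point $(0,y)$, it is $r\mapsto(2r_1-|r_1|,-r_1)$, and $\eta(x',y')=(x',0)$ satisfies the invexity inequalities. Thus $(f,g)$ is directionally invex at every point, even on all of $\mathbb R^2$.

At a solution, (1.1) requires $\lambda(1,0)\le1$ and $\lambda(-1,0)\ge3$. Hence there is no constant multiplier. In fact $Y_0=\emptyset$ and $W(0)=-\infty$, whereas $W_1(0)=p=0$. So without closedness the dual of [7] can be strictly better than the classical one.

**Example 4.2.** Let $f(x)=-|x|$ and $g(x)=(x,-x)$ on $\mathbb R$. Then $S=\{0\}$, condition (C) holds, and $\eta(0)=-\xi$ shows directional invexity at every $\xi$ on $S$. The origin is a directional Kuhn–Tucker point without a constant multiplier. Here $J=\emptyset$, so Slater's condition cannot be dropped from Corollary 4.1.

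**Example 4.3.** Let $g(x)=x$ and $f(x)=\max\{-3x,\min\{-x-2,-2x\}\}$ on $\mathbb R$. On $S$ we have $f(x)=-3x$, and each affine piece of $f$ lies below this function there. Hence $(f,g)$ is directionally invex at every $\xi$ on $S$, with $\eta(x)=x-\xi$, and Corollary 4.1 applies. However, $v=f$ has successive slopes $-3,-1,-2$, so $A$ is not convex.

### 4.2. The Mond–Weir dual

The feasible set $Y$ of the Mond–Weir dual in [7] consists of the pairs $(\xi,\lambda)\in Y_1$ with $\langle\lambda(r),g(\xi)\rangle\ge0$ for all $r$. The hypothesis of [7, Theorem 4.2], besides regularity, is the following.

**(H′)** $(f,g)$ is directionally invex at $\xi$ on $S$ for every $(\xi,\lambda)\in Y$.

**Theorem 4.2.** *Let $m=1$. Suppose that* (H′) *and Slater's condition hold, and that* (P) *is closed at $x_0$. Then*

$$\bar\lambda=\inf\Big\{\frac{f(y)-p}{-g(y)}\ \Big|\ g(y)<0\Big\}$$

*is a constant multiplier at $x_0$, and $x_0$ is a local minimizer of $L(\cdot,\bar\lambda)$.*

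*Proof.* By its definition, $\bar\lambda$ is finite and nonnegative, $\bar\lambda g(x_0)=0$, and $L(x,\bar\lambda)\ge p$ on $S$. If $g(x_0)<0$, there is nothing more to prove.

Assume that $g(x_0)=0$, and take a window $(U,D)$ as in Definition 2.2. Let $x\in U$ satisfy $a:=g(x)>0$ and $(f(x),a)\in D$. All infeasible points near $x_0$ have these properties. Given $y$ with $g(y)<0$, choose $s\in(0,1)$ so small that

$$(\gamma,b):=\big(p+s(f(y)-p),\ sg(y)\big)\in D.$$

We apply Theorem 2.1 with $\alpha_0=f(x)$ and $T=a/(a-b)$. Then $a_T=0$, and $a_t\ge0$ on $[0,T]$. Every pair $(\xi,\lambda)$ occurring in the hypothesis of that theorem therefore has $\lambda g(\xi)\ge0$, and so belongs to $Y$. By (4.1),

$$L(\xi,\lambda)\le p\qquad\text{and}\qquad L(\xi,\lambda)\le f(y)+\lambda g(y).$$

Combining these inequalities with weights $1-s$ and $s$ gives (2.1).

It follows that $(\alpha_T,0)\in A$, so $\alpha_T\ge p$. This inequality can be written as

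$$f(x)+g(x)\,\frac{f(y)-p}{-g(y)}\ge p.$$

Taking the infimum over $y$ gives $L(x,\bar\lambda)\ge p$. □

**Theorem 4.3.** *For every $m\ge2$ there is a program with piecewise linear objective and $m$ independent linear constraints that satisfies* (C) *and* (H′), *and whose unique solution has no constant multiplier.*

*Proof.* On $\mathbb R^m$ put $g(x)=x$ and

$$\ell_j(x)=-x_j-\sum_i x_i,\qquad h=\min_j\ell_j,\qquad f(x)=\max\{h(x),\,3h(x)-\|x\|_1\}.$$

The set $A$ is a finite union of polyhedra, and $v\ge h$ because $h$ is nonincreasing. Thus (C) holds. For $x\in S$ we have $h(x)\ge\|x\|_1$, and therefore

$$f(x)\ge2\|x\|_1\ge\ell_j(x)\quad\text{for every }j.\tag{4.5}$$

In particular, $0$ is the unique solution.

Let $(\xi,\lambda)\in Y$ and take $r=-\xi$ in (1.1). Positive homogeneity gives $f'(\xi,-\xi)=-f(\xi)$, so

$$f(\xi)\le-\langle\lambda(-\xi),\xi\rangle\le0.$$

We check invexity with $\eta(x)=x-\xi$. The inequalities for $g$ are identities, and so is the one for $f$ when $\xi=0$. If $\xi\ne0$, then $h(\xi)\le0$ implies that $f=h$ near $\xi$. Choose $j$ with $\ell_j(\xi)=f(\xi)$. By (4.5),

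$$f'(\xi,x-\xi)\le\ell_j(x)-\ell_j(\xi)\le f(x)-f(\xi)\qquad(x\in S).$$

Hence (H′) holds.

Finally, for $r=e_1-e_2$ we have $f'(0,r)=f'(0,-r)=-1$. Since $g$ is linear, no constant $\lambda$ satisfies (1.1) for both directions. □

**Remark 4.1.** Thus, among regular problems that are closed at a solution, the Wolfe duality theorem of [7] applies only where a constant multiplier exists. Its Mond–Weir counterpart reaches beyond constant multipliers exactly when $m\ge2$.
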